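# Intracluster correlation limits the estimation of spillover mediation effects: exact minimax exponents under a Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Summary.** Cheng and Li (2024) estimate individual and spillover mediation effects in cluster-randomized trials using a Gaussian copula for the mediators. We determine how well any estimator can do in that model. We assume $K$ clusters of fixed size $n$, bounded outcomes, a continuous covariate, and continuous mediators with copula correlation $\rho>0$ in both arms. Regularity conditions keep the mediator marginals comparable and the fitted outcome means nondegenerate. Suppose that fits of the outcome regression and the mediator marginals are known only to have root-mean-square error at most $K^{-\alpha}$, with $0<\alpha\le1/2$. Then the minimax error for both effects is $K^{-r+o(1)}$, where

$$r=\min\Big\{\frac12,\ 1-R,\ \frac{5-\sqrt{1+8R^2}}{2}\,\alpha\Big\},\qquad R^2=\frac{(n-1)\rho^2}{1+(n-2)\rho}.$$

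Root-$K$ estimation is therefore impossible once $\rho$ exceeds a threshold that decreases to $1/4$ with cluster size. For every $\rho>0$, nuisance errors of order $o(K^{-1/4})$ do not suffice. Neither obstacle affects the natural indirect effect, which is the sum of the two effects. We also treat unequal nuisance rates. When own and peer mediators interact on average, we show that knowing the outcome regression and the copula does not give uniform consistency. The influence-function estimator of Cheng and Li attains the minimax exponent.

## 1. Introduction

In a cluster-randomized trial, treatment can reach a person's outcome through that person's own mediator or through the mediators of peers. VanderWeele et al. (2013) accordingly split the natural indirect effect (NIE) into an individual mediation effect (IME) and a spillover mediation effect (SME). This article asks how much harder the parts are to estimate than their sum.

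Cheng and Li (2024) derived efficient influence functions for these effects. Their first estimator combines an outcome regression, marginal mediator densities and an exchangeable Gaussian copula. They report that nuisance rates of type $o_p(K^{-1/4})$ give efficient root-$K$ inference, and that double robustness for the SME is conditional on correct mediator marginals. Ham, Cheng and Li (2026) extend the theory to post-treatment confounding, assuming square-integrable influence functions and product-rate conditions. Ohnishi, Daniels and Li (2026) study sensitivity to the identifying assumptions. The estimation results in this literature are sufficient conditions, and they leave open what other estimators could achieve.

Two other literatures are close to our question. Balakrishnan, Kennedy and Wasserman (2023) introduced the structure-agnostic minimax criterion that we use. Under it, Jin and Syrgkanis (2025) proved product-rate lower bounds for many linear functionals when the accuracy of the fitted weight is given. Work on weak overlap shows that heavy-tailed weights prevent root-$K$ estimation (Khan and Tamer, 2010; Ma and Wang, 2020) and call for stronger nuisance conditions (Dorn, 2025). It is also known that averaging over a product of marginals forces extrapolation (Hooker, Mentch and Zhou, 2021; Verdinelli and Wasserman, 2024). In the copula model, however, the weight is a nonlinear function of the marginal densities and their distribution functions. These results do not say how errors in the marginals affect the best attainable rate.

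We answer that question for continuous mediators and a fixed cluster size, under the conditions of Section 3. First, a large intracluster correlation rules out root-$K$ estimation even when the mediator distribution is known and treatment does not change it. Second, every positive correlation makes the usual product of nuisance errors unattainable, and we find the exact exponent that replaces it. Third, under an interaction condition, no estimator is uniformly robust to misspecified mediator marginals. Matching upper bounds show that the exponent of the Cheng–Li estimator cannot be improved. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notation and data structure

We observe $K$ independent copies of $O=(C,A,M,Y)$, each describing a cluster of size $n\ge2$. The covariate vector $C$ has a fixed atomless law, which may be known. The assignment $A\in\{0,1\}$ is independent of $C$, with known $\pi=\mathbb P(A=1)\in(0,1)$. The mediators are $M\in\mathbb R^n$ and the outcomes are $Y\in[0,1]^n$. We write $m_{-j}$ for the mediators of the peers of member $j$, $\bar m_{-j}$ for their mean, and $\operatorname{avg}_j=n^{-1}\sum_j$.

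Let $\eta_j(m,C)=\mathbb E(Y_j\mid A=1,M=m,C)$. Given $A=a$ and $C$, let $\kappa_a$ be the density of $M$. Let $f_{aj}$ be its $j$th marginal, assumed positive and continuous, with distribution function $F_{aj}$. Let $q_j$ be the density of $M_{-j}$ under control. We usually suppress $C$.

The *normal score* of member $j$ is $z_{aj}=\Phi^{-1}\circ F_{aj}$. The exchangeable Gaussian copula model is

$$\kappa_a(m)=\phi_\Sigma\{z_{a1}(m_1),\dots,z_{an}(m_n)\}\prod_jz_{aj}'(m_j),\qquad\Sigma=(1-\rho)I+\rho\,11^T,\tag{1}$$

where $\phi_\Sigma$ is the $N(0,\Sigma)$ density and $\rho\in(0,1)$ is fixed. The mean of the peers' scores has variance $\omega^2=\{1+(n-2)\rho\}/(n-1)$. Its correlation with the member's own score is

$$R=\rho/\omega\in(0,1).$$

This equals $\rho$ when $n=2$ and increases to $\sqrt\rho$ as $n$ grows.

### 2.2 A motivating example: a random-intercept mediator

Let $M_j=dA+U+e_j$, with independent $U\sim N(0,\rho)$ and $e_j\sim N(0,1-\rho)$. Then (1) holds and $\rho$ is the usual intracluster correlation.

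Take $d=0$, and consider a member with mediator $t$ whose peers have standardized mean $-t$. In the data this configuration has density proportional to $\exp\{-t^2/(1-R)\}$. The spillover estimand pairs own and peer mediators independently, and gives it density proportional to $\exp(-t^2)$. A configuration seen in one cluster out of $K$ thus has weight about $K^{-(1-R)}$ in the estimand. This is the source of the first lower bound below.

## 3. Estimands, assumptions, and the minimax criterion

Put $\nu_j(m)=f_{1j}(m_j)q_j(m_{-j})$ and

$$\mu=\mathbb E\operatorname{avg}_j\int\eta_j\kappa_1,\qquad\theta=\mathbb E\operatorname{avg}_j\int\eta_j\kappa_0,\qquad\tau=\mathbb E\operatorname{avg}_j\int\eta_j\nu_j.$$

Under Assumptions 1–5 of Cheng and Li (2024), their Theorem 1 gives

$$\mathrm{NIE}=\mu-\theta,\qquad\mathrm{SME}=\mu-\tau,\qquad\mathrm{IME}=\tau-\theta.$$

Their cluster-average and individual-average versions coincide because $n$ is fixed. Every law considered here is compatible with their assumptions: draw the two potential mediator vectors independently given $C$, and generate outcomes from independent noise. Our lower bounds therefore concern identified effects.

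The analyst has fits $\hat\eta_j$ and $\hat f_{aj}$, with scores $\hat z_{aj}$. We treat them as fixed, as when they come from an independent sample. Fix $B>0$. Call two scores *comparable* if $|z-\tilde z|\le B$ and $|\log(z'/\tilde z')|\le B$ for all mediator and covariate values.

**Assumption 1** (*Regular fit*). For each $j$, the scores $\hat z_{0j}$ and $\hat z_{1j}$ are comparable, and $\min(\hat\eta_j,1-\hat\eta_j)\ge\exp\{-B(1+\|\hat z_1(m)\|)\}$.

**Assumption 2** (*Accuracy of the fit*). Model (1) holds, each $z_{aj}$ is comparable to $\hat z_{aj}$, and for given $\alpha,\beta\in(0,1/2]$ and all $a,j$,

$$\mathbb E\{(\eta_j-\hat\eta_j)^2\mid A=1\}\le K^{-2\alpha},\qquad\mathbb E\,\chi^2(f_{aj}\|\hat f_{aj})\le K^{-2\beta},$$

where $\chi^2(f\|\hat f)=\int(f/\hat f-1)^2\hat f$.

Assumption 1 covers Gaussian marginals with bounded means and a common variance, together with a logistic outcome regression with bounded coefficients. It ensures that the difficulties below do not come from poor overlap between the arms. Assumption 2 also gives the joint densities the same $\chi^2$ accuracy, up to a factor $K^{o(1)}$; see (B3).

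Let $\mathcal P_K$ be the set of laws satisfying Assumption 2. Estimators $T_K$ *attain the exponent* $r$ for an estimand $\zeta$ if, for every $r'<r$,

$$\sup_{P\in\mathcal P_K}P\{|T_K-\zeta(P)|>K^{-r'}\}\to0.$$

The *minimax exponent* is the supremum of the attainable exponents. Estimators may use the fits, $\rho$, and the law of $C$.

The influence function of $\tau$ contains the weight $w_j=\nu_j/\kappa_1$, whose tail is governed by $R$.

**Proposition 1.** *Under Assumptions 1 and 2, $\mathbb E(w_j^p\mid A=1)$ is finite for $1\le p<1/R$ and infinite for $p>1/R$. All positive moments of $\kappa_0/\kappa_1$ are finite. If $\kappa_0=\kappa_1$ and $R<1/2$, then*

$$\mathbb E(w_j^2\mid A=1)=\frac{1-R^2}{\sqrt{1-4R^2}}.$$

The inequality $R>1/2$ is equivalent to $\rho>\rho_n^*$, where

$$\rho_n^*=\frac{n-2+\sqrt{(n-2)^2+16(n-1)}}{8(n-1)}.\tag{2}$$

This threshold decreases from $1/2$ at $n=2$ to $1/4$.

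## 4. Attainable and unattainable rates

### 4.1 Influence-function estimators

Put $\xi_j^{\rm own}=\int\eta_jq_j\,dm_{-j}$, $\xi_j^{\rm peer}=\int\eta_jf_{1j}\,dm_j$ and $\xi_j=\int\eta_j\nu_j$. The influence function derived by Cheng and Li is $\psi-\tau$, where

$$\psi(O)=\operatorname{avg}_j\Big[\frac A\pi\{w_j(Y_j-\eta_j)+\xi_j^{\rm own}-\xi_j\}+\frac{1-A}{1-\pi}(\xi_j^{\rm peer}-\xi_j)+\xi_j\Big].$$

Their estimator is $\hat\tau=K^{-1}\sum_i\hat\psi(O_i)$. Here $\hat\psi$ uses the fits and a copula correlation $\hat\rho$, which we assume satisfies $|\hat\rho-\rho|\le K^{-\beta}$. Their estimators $\hat\theta$ and $\hat\mu$ are recalled in Appendix B.

The bias of $\hat\tau$ is governed by

$$G_R(\alpha,\beta)=\max\big\{u\alpha+v\beta:\ u,v\in[0,1],\ (2-u)(2-u-v)\ge2R^2(2-v)\big\}.\tag{3}$$

At $R=0$ this would be the product-rate exponent $\alpha+\beta$. For $R>0$ the point $(1,1)$ is infeasible, so $G_R(\alpha,\beta)<\alpha+\beta$. We call the outcome fit *additive* if each $\hat\eta_j$ is a function of $(m_j,C)$ plus a function of $(m_{-j},C)$.

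**Theorem 1.** *Let Assumption 1 hold. Put $s=G_R(\alpha,\beta)$ if the outcome fit is additive, and $s=\min\{G_R(\alpha,\beta),2\beta\}$ otherwise.*

*(i) $\hat\tau$ attains the exponent $\min\{1/2,1-R,s\}$.*

*(ii) If $R<1/2$ and $s>1/2$, then uniformly over $\mathcal P_K$,*
$$\hat\tau-\tau=K^{-1}\sum_i\{\psi(O_i)-\tau\}+o_P(K^{-1/2}).$$

*(iii) $\hat\theta$ attains $\min\{1/2,\alpha+\beta\}$ and $\hat\mu$ attains $1/2$, whatever the value of $\rho$.*

*(iv) Over the laws in $\mathcal P_K$ that also satisfy $\mathbb E\int(\eta_j-\hat\eta_j)^2\nu_j\le K^{-2\alpha}$ for all $j$, parts (i) and (ii) hold with $\alpha+\beta$ in place of $G_R(\alpha,\beta)$.*

These bounds are uniform over fits satisfying Assumption 1, so they apply conditionally on a training sample. Part (iv) shows that the product rate returns if the outcome regression is also accurate on pairs of own and peer mediators drawn independently from the two arms.

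### 4.2 Three lower bounds

Define the average interaction of the fit by

$$\iota=\mathbb E\operatorname{avg}_j\int\hat\eta_j(m)\,\hat z_{1j}(m_j)\sum_{k\ne j}\hat z_{0k}(m_k)\,\hat\nu_j(m)\,dm,$$

with $\hat\nu_j$ computed at $\hat\rho=\rho$. It is zero for additive fits. It is positive, for example, when $\hat\eta_j=\operatorname{expit}(m_j)\operatorname{expit}(\bar m_{-j})$ in the model of Section 2.2.

**Theorem 2.** *Fix any fit satisfying Assumption 1. For every $\epsilon>0$ and all estimators $T_K$,*

$$\liminf_{K\to\infty}\ \sup_{P\in\mathcal P_K}P\{|T_K-\tau|>K^{-r-\epsilon}\}\ge\tfrac12$$

*holds for each of the following values of $r$:*

*(i) $r=1-R$, even if the mediator distribution is known in both arms;*

*(ii) $r=G_R(\alpha,\beta)$, even if the mediator distribution is known under control;*

*(iii) $r=2\beta$, provided $\iota\ne0$, even if the outcome regression is known.*

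Part (i) needs no complicated interference. Take the model of Section 2.2 and a logistic fit with positive coefficients on $m_j$ and $\bar m_{-j}$. The two indistinguishable regressions in the proof are then smooth, increasing functions of these two summaries.

The construction for part (iii) also applies to misspecification that does not shrink with $K$.

**Proposition 2.** *Let Assumption 1 hold and $\iota\ne0$. Consider the laws satisfying (1) with $\eta_j=\hat\eta_j$ and $z_{aj}=\hat z_{aj}-\delta_a(C)$, where $\delta_0,\delta_1$ are unknown functions with values in $[0,\delta]$. There is $c>0$ such that, for all small $\delta>0$, every $K$, and every estimator $T$,*

$$\sup_PP\{|T-\zeta|>c\delta^2\}\ge\tfrac12,\qquad\zeta\in\{\tau,\mathrm{SME},\mathrm{IME}\}.$$

The conditional form of double robustness in Cheng and Li (2024) is therefore unavoidable if consistency is to be uniform. By contrast, when $\eta_j$ is known, the difference between the arm-specific means of $\operatorname{avg}_j\eta_j(M,C)$ estimates the NIE at the root-$K$ rate with no mediator model.

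### 4.3 The exact exponent

**Theorem 3.** *Let Assumption 1 hold. If $\iota\neq0$, the minimax exponent of each of $\tau$, SME and IME is*

$$\min\{1/2,\ 1-R,\ G_R(\alpha,\beta),\ 2\beta\}.$$

*If the outcome fit is additive, the same holds with $2\beta$ omitted. If $\alpha=\beta$, then with no condition on the interaction the minimax exponent is*

$$\min\Big\{\frac12,\ 1-R,\ \frac{5-\sqrt{1+8R^2}}2\,\alpha\Big\}.\tag{4}$$

*In each case it is attained by $\hat\tau$, $\hat\mu-\hat\tau$ and $\hat\tau-\hat\theta$, respectively.*

When $\rho>\rho_n^*$, even nuisance errors of order $K^{-1/2}$ do not allow root-$K$ estimation. When $\rho<\rho_n^*$, the critical common nuisance exponent is

$$\alpha^*=\frac1{5-\sqrt{1+8R^2}}>\frac14.$$

Above $\alpha^*$, the expansion in Theorem 1(ii) holds. Below it, no estimator is uniformly root-$K$ consistent. For $1/4<\alpha<\alpha^*$, all nuisance errors in Assumption 2 are $o(K^{-1/4})$, and root-$K$ estimation is still impossible. Any regularity conditions that support the usual $K^{-1/4}$ rule must therefore exclude some laws in $\mathcal P_K$. By Proposition 1, assuming bounded weights excludes all of them.

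## 5. Numerical illustration

The trial reanalyzed by Cheng and Li has 449 children in 42 clusters, so Table 1 evaluates our formulas at $n=11$. Only the cluster size is borrowed, since the mediator in that trial is a bounded score.

**Table 1.** Closed-form values for $n=11$. The weight moment is computed with $\kappa_0=\kappa_1$.

| $\rho$ | $R$ | Second moment of $w_j$ | Exponent at $\alpha=\beta=1/2$ | Exponent at $\alpha=\beta=1/4$ | $\alpha^*$ |
|---|---|---|---|---|---|
| 0.05 | 0.131 | 1.02 | 0.500 | 0.492 | 0.254 |
| 0.10 | 0.229 | 1.07 | 0.500 | 0.476 | 0.263 |
| 0.20 | 0.378 | 1.31 | 0.500 | 0.442 | 0.283 |
| 0.30 | 0.493 | 4.60 | 0.500 | 0.410 | 0.305 |
| 0.40 | 0.590 | $\infty$ | 0.410 | 0.382 | none suffices |
| 0.50 | 0.674 | $\infty$ | 0.326 | 0.326 | none suffices |

The NIE can be estimated with exponent $1/2$ in every row. The loss for its two parts is slight at small correlations and substantial at large ones. The threshold (2) is $0.361$, $0.307$ and $0.264$ for $n=5$, $11$ and $50$.

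## 6. Discussion

Splitting the NIE requires the outcome regression at combinations of own and peer mediators that correlated clusters rarely produce. An analyst can check for this by comparing the fitted copula correlation with (2). Above that threshold, uniform root-$K$ precision must come from further restrictions, such as a parametric outcome model that extrapolates.

Our results determine exponents, and do not resolve factors $K^{o(1)}$ or root-$K$ estimability exactly at the thresholds. The constructions for Theorem 2(ii) and (iii) vary roughly with the covariates, so smoothness assumptions may allow faster rates. The lower bounds extend to any larger model. Matching upper bounds for other copulas or arm-specific correlations, and the treatment of discrete mediators and growing clusters, are not covered.

## Appendix A. Gaussian calculations

Replace each $M_j$ by $\hat z_{1j}(M_j)$. Given $C$, this is a known increasing bijection. It preserves the estimands, the estimators and both assumptions. We may therefore take $\hat z_{1j}(t)=t$. Every true or fitted score then satisfies $|z(t)-t|\le2B$ and $|\log z'(t)|\le2B$. Constants in $O(\cdot)$ and $\lesssim$, and the $o(1)$ terms, are uniform in $C$ and in $P\in\mathcal P_K$.

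Let $g_1=\phi_\Sigma$. For a fixed member $j$, let $g_\times$ be the product of the marginals of $m_j$ and $m_{-j}$ under $g_1$. Put

$$x=m_j,\qquad y=\bar m_{-j}/\omega,\qquad S=\sum_{k\ne j}(m_k-\bar m_{-j})^2/(1-\rho).$$

Under both densities, the contrasts among peers are independent of $(x,y)$. Hence $g_1\propto e^{-(I_1+S)/2}$ and $g_\times\propto e^{-(I_\times+S)/2}$, where

$$I_1(x,y)=\frac{x^2-2Rxy+y^2}{1-R^2},\qquad I_\times(x,y)=x^2+y^2.$$

Substituting the score bounds into (1) gives

$$|\log(\kappa_a/g_1)|+|\log(\nu_j/g_\times)|=O(1+\|m\|).\tag{A1}$$

The fitted densities obey the same bound with an extra term $O(K^{-\beta})\|m\|^2$, due to $\hat\rho$. Analogous bounds hold for $f_{aj}$, $q_j$ and their fits. Thus, on any ball of radius $O(\sqrt{\log K})$, each of these densities equals its Gaussian counterpart times $K^{o(1)}$.

*Proof of Proposition 1.* The moment is $\mathbb E\int\nu_j^p\kappa_1^{1-p}$. By (A1), the integrand is

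$$\exp\big[-\{pI_\times-(p-1)I_1+S\}/2+O(1+\|m\|)\big].$$

The smallest eigenvalue of $pI_\times-(p-1)I_1$ is $p-(p-1)/(1-R)$, which has the sign of $1-pR$. This proves the first claim. The second follows from $\kappa_0^p\kappa_1^{1-p}\le g_1e^{O(1+\|m\|)}$.

For the last claim, pass to the true scores and rotate $(x,y)$ by 45 degrees. The two coordinates have variances $\sigma^2=1\pm R$ under $g_1$ and variance one under $g_\times$. Each contributes a factor $\sigma^2/\sqrt{2\sigma^2-1}$. ∎

**Lemma 1.** *(a) If $(u,v)$ is feasible in (3), then $g_\times\lesssim g_1^{u/2}\phi(m_k)^{v/2}$ for every $k$. Also, $g_1\lesssim g_1^{1/2}\phi(m_k)^{1/2}$.*

*(b) $G_R(\alpha,\beta)=\min_{x,y}J(x,y)$, where*

$$J=I_\times+(\alpha-I_1/2)_++(\beta-x^2/2)_+.$$

*Proof.* Let $H(u,v)$ be the symmetric matrix of the quadratic form $I_\times-uI_1/2-vx^2/2$. Direct calculation gives

$$4(1-R^2)\det H=(2-u)(2-u-v)-2R^2(2-v).$$

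For $v\in[0,1]$, the matrix $H(0,v)$ is positive definite, and the determinant strictly decreases in $u\in[0,1]$. By continuity of eigenvalues, $H\succeq0$ exactly when $(u,v)$ is feasible.

(a) We need $I_\times+S\ge u(I_1+S)/2+vm_k^2/2$. For $k=j$ this follows from $H\succeq0$.

For any nonsingular correlation matrix $\Lambda$, Cauchy–Schwarz gives $m_k^2\le m^T\Lambda^{-1}m$. Applied to the peers, this gives $m_k^2\le y^2+S$ for $k\ne j$. Both $I_1$ and $I_\times$ are symmetric in $x$ and $y$, so $I_\times\ge uI_1/2+vy^2/2$. Since $u+v\le2$, the claim follows. Taking $\Lambda=\Sigma$ proves the second inequality.

(b) For $2\times2$ matrices $W\succeq0$, put $L(u,v,W)=u\alpha+v\beta+\operatorname{tr}\{H(u,v)W\}$. If $W=(x,y)^T(x,y)$, then $\max_{u,v\in[0,1]}L=J(x,y)$.

The function $L$ is continuous and affine in $(u,v)$ and in $W$. Both domains are convex, and $[0,1]^2$ is compact. The minimax theorem of Sion (1958) therefore gives

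$$\inf_W\max_{u,v}L=\max_{u,v}\inf_WL=G_R(\alpha,\beta).$$

In particular, $J\ge G_R$. Since $\max_{u,v}L\ge\operatorname{tr}W$, the infimum is attained at some $W^*$.

Let $H^*$ correspond to a maximizer in (3). Then $G_R\ge G_R+\operatorname{tr}(H^*W^*)$, so $\operatorname{tr}(H^*W^*)=0$. The matrix $H^*\succeq0$ is nonzero, because its off-diagonal entry vanishes only when $u=0$, and then it is positive definite. Thus $W^*$ is singular. It has the form $(x,y)^T(x,y)$, and $J(x,y)=G_R$. ∎

## Appendix B. Proof of Theorem 1

Let $\mathbb B$ be the ball of radius $t_K=b_0\sqrt{\log K}$. For large $K$, (A1) bounds each true and fitted density by a constant multiple of a fixed Gaussian density. The same holds for $\hat w_j\kappa_1$, $\hat\kappa_0\kappa_1/\hat\kappa_1$, $\kappa_a^2/\hat\kappa_a$ and $q_j^2/\hat q_j$. Choose $b_0$ so that each has integral $O(K^{-2})$ outside the ball of radius $t_K$ in its domain.

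**Step 1: errors in the scores.** Define the bounded function

$$e_k(t)=K^{-\beta}+\sum_a\big\{|z_{ak}(t)-\hat z_{ak}(t)|+|\log(z_{ak}'(t)/\hat z_{ak}'(t))|\big\}.$$

We claim that

$$\mathbb E\int_{-t_K}^{t_K}e_k^2\phi\le K^{-2\beta+o(1)}.\tag{B1}$$

Drop the indices, condition on $C$, and put $d^2=\chi^2(f\|\hat f)$. For $|t|\le t_K$, Cauchy–Schwarz on the smaller tail gives

$$|F(t)-\hat F(t)|^2\le d^2\,\Phi(-|\hat z(t)|)\le d^2K^{o(1)}\phi(t).$$

By the mean value theorem, $|F-\hat F|=|z-\hat z|K^{o(1)}\phi$ on this interval. Hence $(z-\hat z)^2\phi\le d^2K^{o(1)}$. Next,

$$\log(z'/\hat z')=\log(f/\hat f)+(z^2-\hat z^2)/2.$$

On the same interval, $|\log(f/\hat f)|\le K^{o(1)}|f/\hat f-1|$, $\hat f=K^{o(1)}\phi$, and $|z+\hat z|=O(t_K)$. Squaring, integrating and averaging over $C$ proves (B1).

**Step 2: errors in the joint densities.** Consider the ratios $\kappa_a/\hat\kappa_a$, $\nu_j/\hat\nu_j$ and $q_j/\hat q_j$ on the ball. By (1), the absolute logarithm of each is at most $O(\log K)\sum_ke_k(m_k)$, where the sum runs over its arguments. By (A1), it is also $o(\log K)$.

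Since $|e^t-1|\le|t|e^{|t|}$, each ratio differs from one by at most $K^{o(1)}\sum_ke_k$. Consequently, on $\mathbb B$,

$$|\hat w_j\kappa_1-\nu_j|=\hat\nu_j\Big|\frac{\kappa_1}{\hat\kappa_1}-\frac{\nu_j}{\hat\nu_j}\Big|\le K^{o(1)}g_\times\sum_ke_k(m_k).\tag{B2}$$

Together with (B1) and the choice of $b_0$, the same bound on the ratios gives

$$\mathbb E\chi^2(\kappa_a\|\hat\kappa_a)+\mathbb E\chi^2(q_j\|\hat q_j)\le K^{-2\beta+o(1)}.\tag{B3}$$

**Step 3: bias.** Put $\Delta_j=\eta_j-\hat\eta_j$. Taking expectations within each arm gives

$$\mathbb E\hat\psi-\tau=\mathbb E\operatorname{avg}_j\Big[\int(\hat w_j\kappa_1-\nu_j)\Delta_j-\int\hat\eta_j(f_{1j}-\hat f_{1j})(q_j-\hat q_j)\Big].\tag{B4}$$

Let $(u,v)$ be feasible. We use the boundedness of $\Delta_j$ and $e_k$, then Lemma 1(a), then Hölder's inequality:

$$\begin{aligned}\mathbb E\int_{\mathbb B}|\Delta_j|e_kg_\times&\lesssim\mathbb E\int_{\mathbb B}(\Delta_j^2g_1)^{u/2}\{e_k^2\phi(m_k)\}^{v/2}\\&\le\Big(\mathbb E\int_{\mathbb B}\Delta_j^2g_1\Big)^{u/2}\Big(\mathbb E\int_{\mathbb B}e_k^2\phi(m_k)\Big)^{v/2}\operatorname{vol}(\mathbb B)^{1-(u+v)/2}\\&\le K^{-u\alpha-v\beta+o(1)}.\end{aligned}\tag{B5}$$

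The last line uses Assumption 2, (A1) and (B1). By (B2), the first term of (B4) is at most $K^{-G_R+o(1)}$ in absolute value.

The second term vanishes for additive fits. In general it is at most $K^{-2\beta+o(1)}$ in absolute value, by Cauchy–Schwarz, (B3), and $\|f-\hat f\|_1^2\le\chi^2(f\|\hat f)$. The absolute bias is therefore at most $K^{-s+o(1)}$.

**Step 4: sampling error.** The proof of Proposition 1 shows that $\mathbb E|\psi|^p$ and $\mathbb E|\hat\psi|^p$ are uniformly bounded for each $p\in(1,1/R)$ and large $K$. The extra term $O(K^{-\beta})\|m\|^2$ is absorbed by strict positive definiteness.

For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$. Thus $\hat\tau-\mathbb E\hat\psi=O_P(K^{-(1-1/p)})$ for $1<p<\min(2,1/R)$. This proves (i).

**Step 5: the remaining claims.** Under the conditions of (ii), the bias is $o(K^{-1/2})$. Also,

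$$\mathbb E|\hat\psi-\psi|\lesssim\mathbb E\operatorname{avg}_j\Big[\int|\hat w_j\kappa_1-\nu_j|+\int|\Delta_j|\nu_j+\|f_{1j}-\hat f_{1j}\|_1+\|q_j-\hat q_j\|_1\Big]\to0.$$

The first term is handled by (B1) and (B2). For the second, use (B5) with $e_k$ replaced by one and $(u,v)=(1,0)$, which is feasible because $R<1/2$. Moments of some order $p>2$ are bounded, so $\mathbb E(\hat\psi-\psi)^2\to0$. Chebyshev's inequality proves (ii).

The estimator $\hat\mu$ is the sample mean of $\operatorname{avg}_j\{A\pi^{-1}(Y_j-\int\hat\eta_j\hat\kappa_1)+\int\hat\eta_j\hat\kappa_1\}$, which is bounded and unbiased. The estimator $\hat\theta$ is the sample mean of

$$\operatorname{avg}_j\Big[\frac A\pi\frac{\hat\kappa_0}{\hat\kappa_1}(Y_j-\hat\eta_j)+\frac{1-A}{1-\pi}\Big(\hat\eta_j-\int\hat\eta_j\hat\kappa_0\Big)+\int\hat\eta_j\hat\kappa_0\Big].$$

This has bounded variance for large $K$ by (A1), and bias $\mathbb E\operatorname{avg}_j\int(\hat\kappa_0\kappa_1/\hat\kappa_1-\kappa_0)\Delta_j$. Steps 2 and 3 apply with $g_1$ in place of $g_\times$, and Lemma 1(a) now permits $u=v=1$. This proves (iii).

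For (iv), replace (B5) by Cauchy–Schwarz under $g_\times$. Its marginals are $\phi$, and $g_\times=K^{o(1)}\nu_j$ on $\mathbb B$, so the bound becomes $K^{-\alpha-\beta+o(1)}$. ∎

## Appendix C. Proofs of the lower bounds

The class $\mathcal P_K$ does not involve $\hat\rho$, so take $\hat\rho=\rho$. Then $\hat\kappa_1=g_1$. In all constructions, treated outcomes are conditionally independent Bernoulli variables with means $\eta_j$, and control outcomes are zero.

Put $\ell=\sqrt{2\log K}$. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $[-2,2]$.

The next lemma is a version of the mixture arguments of Robins and Ritov (1997) and Robins et al. (2009).

**Lemma 2.** *Let $Q_{\sigma\lambda}$, for $\sigma\in\{0,1\}$ and $\lambda\in\{+,-\}$, be conditional laws of $(M,Y)$ given $(A,C)$ such that $Q_{0+}+Q_{0-}=Q_{1+}+Q_{1-}$. Suppose that, for each $\sigma$, a class $\mathcal P$ contains every law that uses $Q_{\sigma+}$ on a measurable set of covariate values and $Q_{\sigma-}$ elsewhere. For $\zeta\in\{\tau,\mathrm{SME},\mathrm{IME}\}$, put $\bar\zeta_\sigma=\{\zeta(Q_{\sigma+})+\zeta(Q_{\sigma-})\}/2$, and suppose that $\Gamma=|\bar\zeta_1-\bar\zeta_0|>0$. Then, for every $K$ and every estimator $T$,*

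$$\sup_{P\in\mathcal P}P(|T-\zeta|>\Gamma/3)\ge1/2.$$

*Proof.* Split the covariate space into $N$ cells of equal probability, and give each cell an independent fair sign $\lambda$. This defines one prior on $\mathcal P$ for each $\sigma$.

When the $K$ clusters fall in distinct cells, the two mixtures give the same conditional law to the data. Their total variation distance is therefore at most $K^2/N$. Under prior $\sigma$, the estimand is a sum of $N$ independent terms bounded by $1/N$. It has mean $\bar\zeta_\sigma$ and variance at most $1/N$.

If $|T-\zeta|\le\Gamma/3$ and $|\zeta-\bar\zeta_\sigma|\le\Gamma/12$, then choosing the mean nearer to $T$ recovers $\sigma$. The two error probabilities of any test sum to at least $1-K^2/N$. Apply Chebyshev's inequality and let $N\to\infty$. ∎

*Proof of Theorem 2(i).* Let $x_0=-y_0=\sqrt{(1-R)/2}$, so that $I_1(x_0,y_0)=1$ and $I_\times(x_0,y_0)=1-R$. Keep the fitted mediator distributions, and compare $\hat\eta_j$ with

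$$\eta_j=\hat\eta_j+K^{-\epsilon/2}(1-\hat\eta_j)\,b(m_j-x_0\ell)\,b(\bar m_{-j}/\omega-y_0\ell).$$

The perturbation is supported on a set of $g_1$-probability $K^{-1+o(1)}$. Since $\alpha\le1/2$, both laws belong to $\mathcal P_K$ for large $K$. The total variation distance between the two samples is at most $nK\cdot K^{-\epsilon/2}K^{-1+o(1)}\to0$.

Consider the region $|m_j-x_0\ell|\le1$, $|\bar m_{-j}/\omega-y_0\ell|\le1$, $S\le1$. By (A1), it has $\hat\nu_j$-probability $K^{-(1-R)+o(1)}$. By Assumption 1, $1-\hat\eta_j\ge K^{-o(1)}$ there. The two values of $\tau$ thus differ by at least $K^{-(1-R)-\epsilon/2+o(1)}$. An estimate with error at most $K^{-(1-R)-\epsilon}$ would tell the two laws apart, so its two failure probabilities sum to at least $1-o(1)$.

For the logistic fit mentioned after the theorem, the derivatives of $\hat\eta_j$ in the two summaries are at least $K^{-o(1)}$ on the support of the perturbation. Those of the perturbation are $O(K^{-\epsilon/2})$, so $\eta_j$ remains increasing. ∎

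*Proof of Theorem 2(ii).* Put $\gamma=\epsilon/4$. By Lemma 1(b) and continuity, choose $(x_0,y_0)$ such that

$$J(x_0,y_0)\le G_R+\gamma,\qquad x_0\ne\omega y_0,\qquad y_0\ne Rx_0.$$

Evaluate $I_1$, $I_\times$ and $J$ at this point, and set

$$\delta=K^{-(\beta-x_0^2/2)_+-\gamma},\qquad h=K^{-(\alpha-I_1/2)_+-\gamma},\qquad z^+(t)=t+\delta b(t-x_0\ell).$$

Let $\kappa_1^+$ be the density (1) with every score equal to $z^+$, and let $w_j^+$ be the resulting weight. Define the cubes

$$D_j=\{m:\ |m_j-x_0\ell|\le1,\ |m_k-\omega y_0\ell|\le1\text{ for all }k\ne j\}.$$

Because $x_0\ne\omega y_0$, for large $K$ the cubes are disjoint, and only coordinate $j$ is perturbed on $D_j$. Writing $\mathbf 1_j$ for the $j$th unit vector, we have on $D_j$

$$\kappa_1^+(m)=g_1(m+\delta\mathbf 1_j)=g_1(m)\{1+O(\delta\ell)\}.$$

Keep the fitted control distribution, and define

$$\begin{aligned}Q_{\sigma+}:&\quad\kappa_1=\kappa_1^+,\quad\eta_j=\hat\eta_j+\sigma h\,\mathbb I_{D_j}\,g_1/\kappa_1^+;\\Q_{\sigma-}:&\quad\kappa_1=g_1,\quad\ \ \eta_j=\hat\eta_j-\sigma h\,\mathbb I_{D_j}.\end{aligned}$$

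We first check membership in $\mathcal P_K$ for large $K$. The regressions lie in $[0,1]$ by Assumption 1, because $h\le K^{-\gamma}$. The score $z^+$ is increasing and comparable to the identity. Its marginal density is $\phi(t)\{1+O(\delta\ell)\}$ when $|t-x_0\ell|\le2$, and $\phi(t)$ elsewhere. The marginal $\chi^2$ divergence and the mean squared outcome error are therefore at most

$$\delta^2K^{-x_0^2+o(1)}\le K^{-2\beta}\quad\text{and}\quad h^2K^{-I_1+o(1)}\le K^{-2\alpha},$$

respectively. These bounds hold for each value of $C$, so they hold for every assignment of signs.

Next we check that the mixtures agree. At $m\in D_j$, only $\eta_j$ is perturbed, and the Bernoulli likelihood is affine in $\eta_j$. The product $\kappa_1(\eta_j-\hat\eta_j)$ equals $\sigma hg_1$ under $Q_{\sigma+}$ and $-\sigma hg_1$ under $Q_{\sigma-}$. Hence $Q_{\sigma+}+Q_{\sigma-}$ does not depend on $\sigma$.

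Finally, since $g_1\hat w_j=\hat\nu_j$, the separation is

$$\Gamma=\frac h2\Big|\mathbb E\operatorname{avg}_j\int_{D_j}\hat\nu_j\,(w_j^+/\hat w_j-1)\Big|.$$

On $D_j$,

$$\log\frac{w_j^+}{\hat w_j}=\log\frac{\phi(m_j+\delta)\,g_1(m)}{\phi(m_j)\,g_1(m+\delta\mathbf 1_j)}=\delta\Big\{\frac{R(Rx_0-y_0)}{1-R^2}\,\ell+O(1)\Big\}.$$

Because $R>0$ and $y_0\ne Rx_0$, for large $K$ the quantity $w_j^+/\hat w_j-1$ has one sign on all the cubes and absolute value at least $\delta$. By (A1), $\hat\nu_j(D_j)=K^{-I_\times+o(1)}$. Therefore

$$\Gamma\ge h\delta K^{-I_\times+o(1)}=K^{-J-2\gamma+o(1)}\ge K^{-G_R-3\gamma+o(1)}.$$

Lemma 2 completes the proof. ∎

*Proof of Proposition 2 and Theorem 2(iii).* Keep $\eta_j=\hat\eta_j$. To *shift* arm $a$, replace every $\hat z_{aj}$ by $\hat z_{aj}-\delta$. Let $Q_{0+}$ shift both arms and $Q_{0-}$ neither. Let $Q_{1+}$ shift only the treated arm and $Q_{1-}$ only the control arm. Within either arm, each mixture contains one shifted and one unshifted law, so the mixtures agree.

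Under $\hat\nu_j$, the variables

$$Z=\hat z_{1j}(m_j),\qquad V=\frac{\sum_{k\ne j}\hat z_{0k}(m_k)}{1+(n-2)\rho}$$

are independent centered normals. Shifting the treated arm multiplies $\hat\nu_j$ by $e^{\delta Z-\delta^2/2}$. Shifting the control arm multiplies it by $e^{\delta V-\delta^2\operatorname{var}(V)/2}$. Thus

$$\begin{aligned}2(\bar\tau_0-\bar\tau_1)&=\mathbb E\operatorname{avg}_j\int\hat\eta_j\,(e^{\delta Z-\delta^2/2}-1)(e^{\delta V-\delta^2\operatorname{var}(V)/2}-1)\,\hat\nu_j\\&=\frac{\iota\,\delta^2}{1+(n-2)\rho}+O(\delta^3).\end{aligned}$$

Each of $\mu$ and $\theta$ involves the mediator distribution in only one arm, so its average is the same for both values of $\sigma$. The SME and IME therefore have the same separation as $\tau$, and Lemma 2 proves Proposition 2.

A shifted marginal has $\chi^2$ divergence $e^{\delta^2}-1$. Taking $\delta=K^{-\beta}/2$ puts all these laws in $\mathcal P_K$ for large $K$, which proves Theorem 2(iii). ∎

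*Proof of Theorem 3.* We first compute $G_R(\alpha,\alpha)$. For fixed $u+v$, decreasing $u$ relaxes the constraint in (3). Since $(0,1)$ is feasible, some maximizer has $v=1$. Solving $(2-u)(1-u)=2R^2$ gives

$$G_R(\alpha,\alpha)=\frac{5-\sqrt{1+8R^2}}2\,\alpha<2\alpha.$$

So the term $2\beta$ is inactive when $\alpha=\beta$.

Let $r$ be the claimed exponent. Theorem 1 shows that it is attained for all three estimands. If $r<1/2$, Theorem 2 shows that it is optimal for $\tau$. In this case $r<\min(1/2,\alpha+\beta)$, so $\hat\mu$ and $\hat\theta$ attain larger exponents. A better estimator of the SME or IME would then give a better estimator of $\tau=\mu-\mathrm{SME}=\theta+\mathrm{IME}$, which is impossible.

It remains to exclude exponents above $1/2$. At the fitted mediator distributions, each estimand equals $\mathbb E\operatorname{avg}_j\int\eta_jd_j$, where $d_j$ is $\hat\nu_j$, $\hat\kappa_1-\hat\nu_j$ or $\hat\nu_j-\hat\kappa_0$. None of these vanishes almost everywhere, because own and peer mediators are independent under $\hat\nu_j$ and dependent under $\hat\kappa_a$.

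Choose a fixed ball on which $\mathbb E\int|d_j|>0$, and add $K^{-1/2-\epsilon}\operatorname{sign}(d_j)$ to $\hat\eta_j$ there. By Assumption 1, the new law belongs to $\mathcal P_K$ for large $K$, and the Kullback–Leibler divergence between the two samples is $O(K^{-2\epsilon})$. The estimand changes by a positive constant times $K^{-1/2-\epsilon}$. Since $\epsilon>0$ is arbitrary, no exponent above $1/2$ is attainable. ∎
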